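# Optimal Rates of Weiszfeld-Type Iterations for Minisum Location among Separated Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast a Weiszfeld-type iteration can minimize a weighted sum of closest Euclidean distances to compact convex regions. Such an iteration moves towards a weighted average of the current closest points. The weights obey two monotonicity conditions, met by the usual smoothing rules, and the step may be at most doubled. Let the total demand be one, let the regions and the starting point lie in a convex hull of diameter at most one, and let the regions be at least $\Delta\le 1/120$ apart. We prove that the best error attainable in $N$ steps is, in the worst case, of exact order $\min\{N^{-1/2},\,N^{-2/3}+(\Delta N)^{-1}\}$ in the plane and $\min\{N^{-1/2},\,(\Delta N^2)^{-1/3}\}$ in every higher dimension. The lower bounds hold even if each step is chosen with full knowledge of the instance. The upper bounds use explicit schedules depending on $N$ and $\Delta$, and improve the known order $N^{-1/2}$ for each fixed $\Delta$. For an area facility, no such improvement is possible.

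**Résumé**

Nous déterminons la meilleure vitesse, dans le pire cas, d'une classe d'itérations de type Weiszfeld pour des régions de demande convexes et compactes. Pour une séparation positive fixée, l'erreur après $N$ étapes est d'ordre $N^{-2/3}$. Sa dépendance envers la séparation n'est pas la même dans le plan et dans l'espace. Pour une installation non ponctuelle, l'ordre optimal est $N^{-1/2}$.

## 1 Introduction

This paper takes up a difficulty identified by Brimberg and Wesolowsky (2001). To locate a facility among non-overlapping demand regions, they replace each region by its closest point, perform one Weiszfeld iteration, and repeat. For convex regions, they show that a limit which avoids the boundaries is optimal. They also observe that the sequence may converge to a non-optimal boundary point. With demand points, such a failure requires an iterate to land exactly on one of them (Kuhn (1973)). The geometry of the model has been studied further by Nickel et al. (2003) and Mordukhovich and Nam (2011).

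The usual remedy is to smooth the distances in the denominators of the iteration. Chi and Lange (2014) do this for convex sets, and reduce the smoothing parameter in stages. Burke et al. (2015) prove that a more general reweighting method reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, which corresponds to an error of order $N^{-1/2}$ after $N$ steps. The analysis of decreasing parameters by Toyoda et al. (2023) yields no better order for the present problem. Rates for demand points are given by Beck and Sabach (2015) and Pillutla et al. (2022). For regions, we know of no published bound for this iteration that is better than $N^{-1/2}$ uniformly in the starting point, and of no lower bound that covers all smoothing schedules.

We ask how far the iteration can be improved by changing its weights and its step length, within the class defined in Section 2. The answer depends on the assumption of Brimberg and Wesolowsky that the regions do not overlap. For compact convex regions with a fixed positive separation, the optimal order is $N^{-2/3}$. Thus $\Theta(\varepsilon^{-3/2})$ iterations are necessary and sufficient in the worst case. We also find the exact order of dependence on the separation, which differs between the plane and space. On a single planar instance, the exponent $2/3$ cannot be improved by any sequence in the class. Finally, for a square facility the optimal order is $N^{-1/2}$, even with two regions that are well apart.

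The lower bounds concern Weiszfeld-type iterations only. Methods of other kinds can be faster; an example is the accelerated smoothing method of Nam et al. (2014).

## 2 The Model

Let $A_1,\dots,A_n$ be nonempty compact convex sets in $\Re^m$, $m\ge2$, with weights $w_i>0$ that sum to one. Denote by $a_i(x)$ the point of $A_i$ closest to $x$, and let $d_i(x)=\|x-a_i(x)\|$. The problem is

$$\min_x\ W(x)=\sum_{i=1}^n w_i d_i(x). \tag{1}$$

Its optimal value is $W^*$, and $W(x)-W^*$ is the *error* of $x$. Let $C$ be the convex hull of the regions. For $0<\Delta\le1$, we call the instance *$\Delta$-separated* if $C$ has diameter at most one and any two regions are at least $\Delta$ apart. Other diameters are handled by scaling.

A *Weiszfeld-type step* from $x$ is a move to

$$x^+=x+\gamma(T-x),\qquad T=\frac1\Lambda\sum_i\lambda_i a_i(x),\qquad \lambda_i=w_i\mu_i,\qquad \Lambda=\sum_i\lambda_i. \tag{2}$$

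Here $0\le\gamma\le2$, and the multipliers $\mu_i>0$ satisfy

$$d_i(x)\le d_j(x)\quad\Longrightarrow\quad \mu_i\ge\mu_j\ \text{ and }\ \mu_i d_i(x)\le\mu_j d_j(x). \tag{3}$$

That is, per unit of demand, a nearer region receives at least as much weight as a farther one, and pulls no harder.

Outside the regions, the choice $\mu_i=1/d_i$, $\gamma=1$ gives the step of Brimberg and Wesolowsky. Condition (3) also admits the rules $(d_i^2+\eta^2)^{-1/2}$, $1/\max\{d_i,\eta\}$ and $1/(d_i+\eta)$, for any $\eta>0$ common to the regions. The range of $\gamma$ includes the lengthened steps of Ostresh (1978). The multipliers and $\gamma$ may be chosen afresh at each step, using any information whatever.

The quantity to be determined is

$$E_m(N,\Delta)=\sup\ \inf\ \big[W(x^N)-W^*\big]. \tag{4}$$

The supremum is over $\Delta$-separated instances in $\Re^m$ and starting points $x^0\in C$. The infimum is over all sequences of $N$ Weiszfeld-type steps from $x^0$.

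For the upper bounds we use Huber smoothing, as Pillutla et al. (2022) do for demand points. For $\eta>0$, let

$$h_\eta(d)=\min_{r\ge\eta}\frac12\Big(\frac{d^2}{r}+r\Big),\qquad W_\eta(x)=\sum_i w_i h_\eta(d_i(x)),\qquad e_\eta(x)=W_\eta(x)-\min W_\eta .$$

Then $W\le W_\eta\le W+\eta/2$. Each function $h_\eta(d_i(x))$ is convex and differentiable, with gradient

$$g_i(x)=\frac{x-a_i(x)}{\max\{d_i(x),\eta\}}.$$

Let $T_\eta(x)$ be the point $T$ in (2) for $\mu_i=1/\max\{d_i(x),\eta\}$.

**Algorithm 1**

*Step 1:* Choose $x^0\in C$, the number of iterations $N$, and a parameter $\eta_0>0$. Set $q=1$.

*Step 2:* Let $\eta_q=\eta_0\big(1-\frac{q}{N+1}\big)^2$, and compute $x^q=T_{\eta_q}(x^{q-1})$.

*Step 3:* If $q=N$, return $x^N$. Otherwise increase $q$ by one and go to step 2. □

The standard analysis charges an error of order $\eta$ for smoothing, which forces $\eta$, and hence the steps near a boundary, to be small. With separated regions, only one term is smoothed at any point. Its smoothing acts like a shift of length at most $\eta$, and the other terms, being smooth there, are affected only to second order. The same effect of a shift appears in the inexact oracles of Devolder et al. (2014). The next section exploits it to remove a large initial $\eta_0$ at little cost.

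## 3 Convergence Properties

The first property is the standard majorization argument (see Beck and Sabach (2015) and Chi and Lange (2014)).

**Property 1** *Let $x\in C$ and $G=\|\nabla W_\eta(x)\|$. Then $T_\eta(x)\in C$, and*

$$e_\eta(x)\le G\le1,\qquad e_\eta(T_\eta(x))\le e_\eta(x)-\tfrac12\eta G^2 .$$

*Only the bound on the diameter of $C$ is needed here.*

**Proof:** The point $T_\eta(x)$ is an average of points of $C$. Projection onto $C$ increases no $d_i$, so $W_\eta$ has a minimizer $z\in C$. By convexity, $e_\eta(x)\le G\|x-z\|\le G$. Also $G\le1$, since $\|g_i\|\le1$.

Let $r_i=\max\{d_i(x),\eta\}$. The quadratic

$$Q(y)=\frac12\sum_i w_i\Big(\frac{\|y-a_i(x)\|^2}{r_i}+r_i\Big)$$

majorizes $W_\eta$ and has the same value and gradient at $x$. Its Hessian is $\Lambda I$ with $\Lambda\le1/\eta$, and its minimizer is $T_\eta(x)$. Hence $W_\eta(T_\eta(x))\le W_\eta(x)-G^2/(2\Lambda)$. □

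The next property is the source of the difference between the plane and higher dimensions.

**Property 2** *Let $\eta\le\Delta/4$, $x\ne z$ and $d_i(z)\ge\Delta-\eta$. Put $p_i=(g_i(x)-g_i(z))\cdot(x-z)$. Then*

$$\|g_i(x)-g_i(z)\|\le\sqrt{2p_i/\Delta}. \tag{5}$$

*If $m=2$, then also*

$$\|g_i(x)-g_i(z)\|\le\frac{4p_i}{\Delta}+\sqrt{\frac{2p_i}{\|x-z\|}}. \tag{6}$$

**Proof:** Write $u=g_i(z)$, $v=g_i(x)$, $d=d_i(z)$, $r=\max\{d_i(x),\eta\}$ and $\xi=a_i(x)-a_i(z)$. Then

$$\|u\|=1,\qquad\|v\|\le1,\qquad x-z=\xi+rv-du .$$

Convexity of $A_i$ gives $u\cdot\xi\le0\le v\cdot\xi$. Let $\theta=1-u\cdot v$, and note that $\theta\ge\frac12\|v-u\|^2$. Since $\|v\|=1$ whenever $r>\eta$, expansion gives

$$p_i=(v-u)\cdot\xi+\eta\|v-u\|^2+(r+d-2\eta)\theta .$$

All three terms are nonnegative, and $r+d\ge\Delta$. Therefore

$$p_i\ge(v-u)\cdot\xi+\tfrac12(r+d)\|v-u\|^2,\qquad p_i\ge\tfrac12\Delta\theta. \tag{7}$$

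The first inequality implies (5).

Now let $m=2$, and complete $u$ to an orthonormal basis $u,u'$. Write

$$\xi=-\alpha u+\beta u',\qquad v=(1-\theta)u+\zeta u',$$

where $\alpha\ge0$ and $|\zeta|\le1$. We have $|\zeta|\le\|v-u\|\le\theta+|\zeta|$.

*Case 1: $\theta>1$.* Then $\|v-u\|\le2\theta\le4p_i/\Delta$.

*Case 2: $\theta\le1$.* The condition $v\cdot\xi\ge0$ gives $\beta\zeta\ge\alpha(1-\theta)\ge0$. Thus

$$(v-u)\cdot\xi=\alpha\theta+|\beta||\zeta|\ge\tfrac12(\alpha+|\beta|)\zeta^2\ge\tfrac12\|\xi\|\zeta^2 .$$

By (7), $p_i\ge\frac12(\|\xi\|+r+d)\zeta^2\ge\frac12\|x-z\|\zeta^2$. Together with $\theta\le2p_i/\Delta$, this proves (6). □

We can now bound the cost of lowering the smoothing parameter.

**Property 3** *Consider a $\Delta$-separated instance. Let $\eta\le\Delta/4$, $\delta\ge0$, $x\in C$ and $G=\|\nabla W_\eta(x)\|$. Then*

$$e_\eta(x)\le e_{\eta+\delta}(x)+\delta\big(K\sqrt G+LG\big)+\frac{\delta^2}{2\eta}. \tag{8}$$

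*Here one may take $(K,L)=(3/\sqrt\Delta,\,0)$ in any dimension, and $(K,L)=(3,\,4/\Delta)$ in the plane.*

**Proof:** Fix $d\ge0$, and let $g=\min\{d/\eta,1\}$. The derivative of $h_\tau(d)$ with respect to $\tau$ is $\frac12(1-\min\{d/\tau,1\}^2)$. For $\tau\ge\eta$ we have $g\eta/\tau\le\min\{d/\tau,1\}\le g$. Integration yields

$$\frac\delta2(1-g^2)\le h_{\eta+\delta}(d)-h_\eta(d)\le\frac\delta2(1-g^2)+\frac{\delta^2}{2\eta}.$$

Let $z\in C$ minimize $W_\eta$. Apply the lower estimate at $x$ and the upper estimate at $z$. Since $e_{\eta+\delta}(x)\ge W_{\eta+\delta}(x)-W_{\eta+\delta}(z)$, we obtain

$$e_\eta(x)-e_{\eta+\delta}(x)\le\delta B+\frac{\delta^2}{2\eta},\qquad B=\frac12\sum_i w_i\big(\|g_i(x)\|^2-\|g_i(z)\|^2\big).$$

A term with $d_i(z)\ge\eta$ has $\|g_i(z)\|=1$, and so is nonpositive. We may therefore assume that $x\ne z$ and that $d_k(z)<\eta$ for some $k$. Separation then gives $d_i(z)\ge\Delta-\eta\ge\eta$ for all $i\ne k$. Using $\nabla W_\eta(z)=0$, we find

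$$B\le w_k\|g_k(x)-g_k(z)\|\le G+\sum_{i\ne k}w_i\|g_i(x)-g_i(z)\| .$$

Define $p_i$ as in Property 2 for every $i$. By convexity all $p_i\ge0$, and

$$\sum_i w_ip_i=\nabla W_\eta(x)\cdot(x-z)\le G\|x-z\|\le G .$$

By (5) and the Cauchy–Schwarz inequality, $B\le G+\sqrt{2G/\Delta}\le3\sqrt{G/\Delta}$. In the plane, (6) gives $B\le G+4G/\Delta+\sqrt{2G}\le3\sqrt G+4G/\Delta$. □

**Theorem 1** *Consider a $\Delta$-separated instance, any $x^0\in C$, and $N\ge1$.*

*(i) If $m=2$, Algorithm 1 with $\eta_0=\min\{(N+1)^{-1/3},\Delta/4\}$ gives*

$$W(x^N)-W^*\le\frac{64}{N^{2/3}}+\frac{232}{\Delta N}.$$

*(ii) In any dimension, if $\Delta\ge N^{-1/2}$, Algorithm 1 with $\eta_0=\frac14(\Delta/(N+1))^{1/3}$ gives*

$$W(x^N)-W^*\le166\,(\Delta N^2)^{-1/3}.$$

**Proof:** In both cases $\eta_0\le\Delta/4$. Let $M=N+1$ and $\delta_q=\eta_{q-1}-\eta_q$. With $j=M-q$ we have $\eta_q=\eta_0j^2/M^2$ and $\delta_q=\eta_0(2j+1)/M^2$. Hence, for $1\le q\le N$,

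$$\delta_q\le\frac{2\eta_0}{M},\qquad\frac{\delta_q^2}{\eta_q}\le\frac{9\eta_0}{M^2},\qquad\sum_{q=1}^N\eta_q=\frac{\eta_0N(2N+1)}{6M}\ge\frac{\eta_0M}{8}. \tag{9}$$

Put $\varphi_q=e_{\eta_q}(x^q)$ and $G_q=\|\nabla W_{\eta_q}(x^{q-1})\|$. Properties 1 and 3 give $\varphi_q\le G_q\le1$ and

$$\varphi_q\le\varphi_{q-1}+\delta_q\big(K\sqrt{G_q}+LG_q\big)+\frac{\delta_q^2}{2\eta_q}-\frac12\eta_qG_q^2 .$$

Maximizing over $G\ge0$ shows that

$$\delta K\sqrt G-\frac{\eta G^2}{8}\le\Big(\frac{\delta^4K^4}{\eta}\Big)^{1/3},\qquad\delta LG-\frac{\eta G^2}{8}\le\frac{2L^2\delta^2}{\eta}.$$

With (9), these estimates lead to

$$\varphi_q\le\varphi_{q-1}-\frac14\eta_q\varphi_q^2+\frac\rho M,\qquad \rho=\frac{4\eta_0K^{4/3}}{M^{1/3}}+\frac{(18L^2+5)\eta_0}{M}. \tag{10}$$

The sequence $f_q=\varphi_q-q\rho/M$ is thus nonincreasing. If $f_N>0$, then $0<f_q\le\varphi_q\le1$ and $f_{q-1}\ge f_q(1+\eta_qf_q/4)$. It follows that $1/f_q-1/f_{q-1}\ge\eta_q/5$. Summing, we get

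$$\varphi_N\le\rho+5\Big/\sum_{q=1}^N\eta_q, \tag{11}$$

which also holds if $f_N\le0$. The error of $x^N$ is at most $\varphi_N+\eta_N/2$, and so

$$W(x^N)-W^*\le\frac{40}{\eta_0M}+\frac{4\eta_0K^{4/3}}{M^{1/3}}+\frac{(18L^2+6)\eta_0}{M}.$$

Substituting $(K,L)=(3,4/\Delta)$ proves (i). Substituting $(K,L)=(3/\sqrt\Delta,0)$ proves (ii). □

For comparison, suppose that $\eta_q$ is held at $N^{-1/2}$. Property 1 alone then gives the recursion in (10), and hence (11), with $\rho=0$. Thus

$$W(x^N)-W^*\le6N^{-1/2}. \tag{12}$$

This recovers the known order, and requires no separation.

## 4 Lower Bounds

In the examples, the facility must travel along the edge of a heavy region, down a slope of order $\varepsilon$. At height $y$ above the edge, it advances by about $\varepsilon y$ per step. Smoothing can raise the height. However, a second region is placed so that its forward pull then weakens by about $y^2$. Only heights up to about $\sqrt\varepsilon$ are useful, which limits the speed to $\varepsilon^{3/2}$.

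In this section points are written $(t,y)$ or $(t,y,z)$. Let $0<s\le1$ and $\omega=1/200$. Let $F$ be a convex function on $\Re$, with $F(0)=0$ and all subgradients in $[0,s/4]$. We use the following regions.

| Name | Region | Weight |
|---|---|---|
| floor | $A_1=[1,4]\times[-2,0]$ | the remainder, $w_1\ge197/200$ |
| ceiling | $A_2=\{0\le t\le5,\ s+F(t)\le y\le3\}$ | $\omega$ |
| wedge | $A_3=\{-1\le t\le0,\ t\le y\le-t\}$ | $\omega$ |
| wall | $A_4=[10,11]\times[-1,1]$ | $s\omega$ |

**Example 1** consists of all four regions, with $s=1$.

**Example 2** consists of the floor and the ceiling only, with any $s$.

**Example 3** lies in $\Re^3$ and has $s\le1/2$. The floor, ceiling and wall are extended over $|z|\le s/4$. With $c=\sqrt{1-s^2}$, the wedge is replaced by two prisms, each of weight $\omega/2$:

$$A_3^\pm=\big\{\alpha(c,0,\pm s)+\beta(-s,0,\pm c)+(0,y,0):\ \tfrac12\le\alpha\le5,\ |y|\le\beta\le1\big\}.$$

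The prisms lie in $\pm z\ge s/2$. In each example, the regions are at least $s/4$ apart and their convex hull has diameter less than 15.

Let $Z$ be the set of points with $d_1\le s/4$ and $y\ge-s/4$. In Example 3 we also require $z=0$, and omit this coordinate. Each $x=(t,y)\in Z$ has $3/4\le t\le17/4$ and $|y|\le s/4$. Its closest points satisfy

$$\begin{aligned}
x-a_2(x)&=\nu(\sigma,-1), & 0<\nu&\le d_2\le3s,\\
x-a_3(x)&=(s^2t,\ y), & d_3&=\sqrt{s^2t^2+y^2}\le5s,\\
x-a_4(x)&=(-d_4,\ 0), & d_4&=10-t .
\end{aligned} \tag{13}$$

Here $\sigma$ is a subgradient of $F$ at the abscissa $t'=t-\nu\sigma$ of $a_2(x)$.

To verify the first line, project $x$ onto the whole epigraph of $s+F$. The distance is at most $s+F(t)-y\le3s$. Hence $0\le t'\le t$, and the projection belongs to $A_2$.

The second line needs interpretation in Example 3. Since $|y|\le st$, the closest points of the prisms are $ct(c,0,\pm s)$, both at distance $d_3$. By (3) they have equal multipliers. They therefore enter (2) through their midpoint, which we call $a_3(x)$, and their total coefficient, which we call $\lambda_3$. In particular, a step preserves $z=0$.

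On $Z$ the floor is the nearest region, and $d_3\le d_4$. Condition (3) thus gives, for the regions that are present,

$$\frac{\lambda_i}{\Lambda}\le\frac{w_i}{w_1},\qquad\lambda_4d_4\ge s\lambda_3d_3,\qquad\lambda_1d_1+\lambda_3d_3\le\frac{\lambda_3d_3}{\omega}. \tag{14}$$

**Property 4** *Every Weiszfeld-type step from $x\in Z$ ends at a point $x^+\in Z$ with $\|x^+-a_1(x)\|\le s/2$.*

**Proof:** Write $a_1=a_1(x)$. By (13) and (14),

$$\|T-a_1\|\le\sum_{i\ne1}\frac{w_i}{w_1}(d_i+d_1)\le\frac{18s}{197}\le\frac s8 .$$

Now $x^+=a_1+(1-\gamma)(x-a_1)+\gamma(T-a_1)$, which gives $\|x^+-a_1\|\le s/2$.

If $\gamma\le1$, then $d_1(x^+)\le(1-\gamma)s/4+\gamma s/8\le s/4$. If $\gamma>1$, the point $a_1-(\gamma-1)(x-a_1)$ belongs to the rectangle $A_1$, whose sides are longer than $\|x-a_1\|$. In that case $d_1(x^+)\le\gamma s/8\le s/4$.

Finally, each closest point has ordinate at least $\min\{y,0\}$. The ordinate of $x^+$ is therefore at least $y-2\max\{y,0\}=-|y|\ge-s/4$. □

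The main estimate is that a suitable linear function can decrease only slowly.

**Property 5** *Let $\varepsilon>0$ and $\Phi(t,y)=t+\varepsilon y$. Suppose that $x\in Z$, $t\le4$ and $\sigma\le\varepsilon$. Then every Weiszfeld-type step satisfies $\Phi(x^+)\ge\Phi(x)-\kappa$, where*

$$\kappa=200\,\varepsilon^{3/2}s^{1/2}\ \text{ in Examples 1 and 3},\qquad\kappa=\varepsilon s/2\ \text{ in Example 2}.$$

**Proof:** As $\gamma\le2$, it suffices to show that $\Phi(x-T)\le\kappa/2$. We have $\Lambda\Phi(x-T)=\sum_i\lambda_i\Phi(x-a_i(x))$. Let $y_+=\max\{y,0\}$. Since $t\le4$ and $\sigma\le\varepsilon$,

$$\Phi(x-a_1(x))\le\varepsilon y_+,\qquad\Phi(x-a_2(x))=\nu(\sigma-\varepsilon)\le0 .$$

This settles Example 2. In the other examples, (13) and (14) give

$$\Lambda\Phi(x-T)\le(\lambda_1+\lambda_3)\varepsilon y_+-s\lambda_3(d_3-st).$$

The right side is nonpositive if $y\le0$. Suppose that $y>0$. Then $y\le d_1\le d_3$, so (14) gives $\lambda_3d_3\ge\omega(\lambda_1+\lambda_3)y$. Also,

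$$d_3-st=\frac{y^2}{d_3+st}\ge\frac{y^2}{2d_3}\ge\frac{d_3y^2}{50s^2}.$$

It follows that

$$\Lambda\Phi(x-T)\le(\lambda_1+\lambda_3)\,y\Big(\varepsilon-\frac{y^2}{10^4s}\Big).$$

The right side is positive only if $y<100\sqrt{s\varepsilon}$, and then it is at most $\Lambda\kappa/2$. □

From now on the starting point is $x^0=(7/2,\,s/4)$, which belongs to $Z\cap C$. Write $t^q$ for the abscissa of $x^q$.

**Property 6** *(i) Let $b\le4$ and $b'\le7/2$. Suppose that $\sigma\le\varepsilon$ at all points of $Z$ with $t\le b$. Suppose also that every step from a point of $Z$ with $t>b$ ends at an abscissa of at least $b'$. Then every Weiszfeld-type sequence from $x^0$ satisfies*

$$t^N\ge b'-\varepsilon-N\kappa .$$

*(ii) If $1\le\tau\le4$, and $x\in Z$ has $t\ge\tau$, then*

$$W(x)-W(1,0)\ge\omega\big[d_2(\tau,0)-d_2(1,0)\big].$$

**Proof:** (i) The sequence remains in $Z$, where $|\Phi-t|\le\varepsilon/4$. We claim that $\Phi(x^q)\ge b'-\varepsilon/4-q\kappa$. This holds for $q=0$, and after any step from a point with $t>b$. For the other steps it follows by induction from Property 5. Taking $q=N$ gives the result.

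(ii) Since $w_1\ge1/2$, the triangle inequality gives $W(x)\ge W(a_1(x))$. Raising $a_1(x)$ vertically to the top edge of the floor increases none of the distances. On that edge, $d_2$ is nondecreasing in $t$ because $\sigma\ge0$. The wedge and wall, if present, contribute the constant $\omega st+s\omega(10-t)$. □

We now obtain the main result. The symbol $\asymp$ denotes equality up to absolute positive constant factors.

**Theorem 2** *For all $N\ge1$ and $0<\Delta\le1/120$,*

$$E_2(N,\Delta)\asymp\min\Big\{\frac1{\sqrt N},\ \frac1{N^{2/3}}+\frac1{\Delta N}\Big\},$$

$$E_m(N,\Delta)\asymp\min\Big\{\frac1{\sqrt N},\ \frac1{\Delta^{1/3}N^{2/3}}\Big\}\qquad(m\ge3).$$

*The lower bounds require at most four convex polygons in the plane, and five convex polytopes in higher dimensions.*

**Proof:** The upper bounds follow from Theorem 1 and (12).

For the lower bounds, take $F(t)=\varepsilon t$ with $\varepsilon\le s/4$ and $N\kappa\le1$. By Property 4, the hypotheses of Property 6(i) hold with $b=4$ and $b'=7/2$. Hence $t^N\ge2$, and Property 6(ii) gives

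$$W(x^N)-W^*\ge\frac{\omega\varepsilon}{\sqrt{1+\varepsilon^2}}\ge\frac{\varepsilon}{210}. \tag{15}$$

Let $s_0=\max\{60\Delta,\,1/(2\sqrt N)\}$, so that $s_0\le1/2$. We make the following choices.

| Example | $s$ | $\varepsilon$ | $N\kappa$ |
|---|---|---|---|
| 1 | $1$ | $N^{-2/3}/40$ | $200/40^{3/2}<1$ |
| 2 | $s_0$ | $1/(16s_0N)$ | $1/32$ |
| 3 | $s_0$ | $(s_0N^2)^{-1/3}/40$ | $200/40^{3/2}<1$ |

In each row $\varepsilon\le s/4$, since $s^2N\ge1/4$. Shrinking by a factor of 15 produces a $\Delta$-separated instance, preserves the class of steps, and divides the error by 15.

The first two rows give lower bounds of order $N^{-2/3}$ and $\min\{N^{-1/2},(\Delta N)^{-1}\}$. The larger of these has the order claimed for the plane. The third row gives the claim for $m=3$. For $m>3$, embed Example 3 in $\Re^m$. □

Brimberg and Wesolowsky use a separate rule when an iterate lies inside a region. No such rule can help on these examples if $\gamma\le1$. Indeed, when $y>0$ all closest points have nonnegative ordinates, and that of the ceiling is positive. The iterates therefore stay in $Z$ above the floor and never enter a region. In particular, the lower bounds apply to their Algorithm 1, though not to the steepest descent restart that they suggest adding to it.

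The instances in Theorem 2 depend on $N$. The next result shows that the exponent $2/3$ cannot be raised by allowing constants that depend on the instance.

**Theorem 3** *There are four disjoint compact convex regions in the plane, weights, a starting point in their convex hull, and a constant $c_0$, such that every Weiszfeld-type sequence satisfies*

$$W(x^N)-W^*\ge N^{-2/3}\exp\big(-c_0\sqrt{\ln N}\big)\qquad\text{for all }N\ge2 .$$

**Proof:** In Example 1, let $F=0$ for $t\le1$. Give $F$ the slope $4^{-k^2}$ on $(1+2^{-k},\,1+2^{1-k})$ for each $k\ge2$, and the slope $1/4$ for $t>3/2$.

Fix $k\ge2$, and put $\ell=2^{-k}$ and $\varepsilon=4^{-k^2}$. Note that $\varepsilon\le\ell/16$. We check the hypotheses of Property 6(i) for $b=1+2\ell$ and $b'=1+7\ell/4$.

If $\sigma>0$, then $1\le t'<t$. Thus $\sigma\le\varepsilon$ whenever $t\le b$.

Next let $b<t\le4$. The floor exerts no horizontal pull, and $\lambda_3t\le\lambda_4d_4$ by (14). Since $0\le t-t'\le t-1$, a step reduces $t$ by at most

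$$2\,\frac{\lambda_2}{\Lambda}(t-1)\le\frac{t-1}{8}.$$

It therefore ends at an abscissa of at least $b'$. For $t>4$, the same conclusion follows from Property 4.

Suppose now that $800N\le2^{3k^2-k}$, which says that $N\kappa\le\ell/4$. Then $t^N\ge\tau$, where $\tau=1+23\ell/16$. The closest point of the ceiling to $(\tau,0)$ has abscissa $t'\ge\tau-3\varepsilon\ge1+5\ell/4$. Hence

$$d_2(\tau,0)\ge1+F(t')\ge1+\varepsilon\ell/4,$$

whereas $d_2(1,0)=1$. By Property 6(ii), the error is at least $2^{-2k^2-k}/800$.

Choose the least $k\ge2$ with $2^{3k^2-k}\ge800N$. Then $k=O(\sqrt{\ln N})$ and $3k^2=\log_2N+O(k)$, and the result follows. □

## 5 Area Facility

Now let the facility be $S(x)=x+S_0$, where $S_0$ is compact and convex. Brimberg and Wesolowsky (2001) show that its distance to $A_i$ equals the distance from $x$ to an enlarged region, namely

$$A_i'=\{a-v:\ a\in A_i,\ v\in S_0\}.$$

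Weiszfeld-type steps are accordingly defined by (2) and (3), with $A_i'$ in place of $A_i$. This reduction does not preserve separation, and the improvement of Theorem 1 is lost.

**Theorem 4** *(i) Suppose that the convex hull of the enlarged regions contains $x^0$ and has diameter at most $D$. Then an error of at most $6D/\sqrt N$ is attainable in $N$ Weiszfeld-type steps.*

*(ii) For each $N\ge1$ there is a planar instance with a unit square facility and two convex polygons, at least one unit apart and contained in a square of side five, with the following property. From some starting point in the convex hull of the enlarged regions, every Weiszfeld-type sequence satisfies*

$$W(x^N)-W^*\ge\frac1{1680\sqrt N}.$$

**Proof:** Part (i) is (12), applied to the enlarged regions after scaling.

For (ii), let $s=1/(2\sqrt N)$, $\varepsilon=s/4$ and $F(t)=\varepsilon t$. Take $S_0=[0,1]\times[-1,0]$. The demand regions are the rectangle $[2,4]\times[-2,-1]$, with weight $1-\omega$, and the ceiling of Example 2, with weight $\omega$. They lie in $[0,5]\times[-2,3]$ and are more than one unit apart.

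The first enlarged region is exactly the floor. The second contains the ceiling and is contained in the half-plane $y\ge s+\varepsilon t$. By (13), each point of $Z$ projects onto that half-plane at a point of the ceiling. On $Z$, the closest points and the objective therefore coincide with those of Example 2.

The derivation of (15) uses only points of $Z$, and here $N\kappa=1/32$. The error is thus at least $\varepsilon/210=1/(1680\sqrt N)$. □

## 6 Conclusions

The worst-case error of Weiszfeld-type iterations, as defined by (2) and (3), is determined up to constant factors for separated convex demand regions. At a fixed separation, a quadratic smoothing schedule reduces the iteration count from order $\varepsilon^{-2}$ to order $\varepsilon^{-3/2}$, from every start in the convex hull and wherever the optimum lies. No choice of weights and step lengths in the class does better. In the plane, the separation has no effect on the order of the error once $\Delta\ge N^{-1/3}$, while in space the factor $\Delta^{-1/3}$ persists. For an area facility the order $\varepsilon^{-2}$ remains necessary. Open questions include the corresponding rates for $l_p$ distances, and whether a schedule independent of $N$ can attain the bounds of Theorem 1 at every iterate.
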